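# A DERIVATIVE-FREE PROOF OF THE CONVEXITY OF THE MODIFIED OUTPUT LEAST-SQUARES FUNCTIONAL FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the identification of a parameter that enters linearly into the symmetric, coercive form of a saddle point problem with an inf-sup stable constraint. Babaniyi, Jadamba, Khan, Richards, Sama, and Tammer showed that, for data in the solution space, the modified output least-squares (MOLS) functional is convex on the convex set of admissible parameters. Their argument differentiates the solution map and then computes the second derivative of the functional. We prove the same theorem by factoring a difference of two squares and inserting one test function into the state equation. The proof uses no derivatives, limits, or estimates for the solution map. The resulting identity also gives a quantitative convexity inequality, the known derivative formulas, and the unique solvability of the problem regularized in a continuously embedded Hilbert space.

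**Keywords.** Saddle point problems; Parameter identification; Modified output least-squares; Convexity; Elasticity imaging.

## 1. INTRODUCTION

Tumors are often stiffer than the tissue around them, and elasticity imaging seeks to detect them by reconstructing the shear modulus $\mu$ from an observed deformation. In an incompressible body $\Omega$, the displacement $u$ and the pressure $p$ satisfy

$$\int_\Omega 2\mu\,\varepsilon(u)\cdot\varepsilon(v)+\int_\Omega p\operatorname{div}v=f(v),\qquad \int_\Omega q\operatorname{div}u=0, \tag{1.1}$$

for all admissible test functions $v$ and $q$. Here $\varepsilon(u)$ is the symmetric gradient and $f$ collects the loads. Since $u$ depends nonlinearly on $\mu$, an ordinary least-squares fit is generally a nonconvex problem.

Convexity can be restored by measuring the misfit in the parameter-dependent energy. Knowles [9] studied such a functional for scalar elliptic equations, Gockenbach and Khan [5] developed an abstract version, and Hinze and Quyen [6] treated matrix coefficients. Convex functionals for saddle point problems appear in [1, 7, 8]. Our subject is the convexity theorem [1, Theorem 3.2], which covers the abstract form of (1.1).

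To our knowledge, the existing approach to this theorem is through the second derivative. Our detailed comparison is with [1], as we did not have the full texts of [7, 8]. The proof in [1] first establishes the Lipschitz continuity of the displacement and the pressure (Theorem 2.1 there), and then their differentiability (Theorem 2.2 there). It then differentiates the functional twice, using the linearized saddle point problem each time.

### 1.1. Main contributions

(1) We replace all of these steps by the two-line identity (3.1). It exhibits, at each admissible parameter, an affine function that touches the MOLS functional from below.

(2) The proof is algebraic. Once the direct problem is solvable, it needs neither the inf-sup condition nor the continuity of the forms, and it needs no interior points of the admissible set.

(3) We show that nothing is lost by this route: the gradient formula and the lower bound for the second derivative in [1] can be recovered afterwards.

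The underlying mechanism is classical. In structural optimization, the compliance is convex in the stiffness because the minimum energy principle makes it a maximum of affine functions; see [2]. Knowles [9] expressed his scalar functional as a difference of energies and gave an exact formula for its increments. Tangent inequalities for the compliance also underlie monotonicity methods; see [4, Lemma 1]. The MOLS functional considered here contains an indefinite pressure term, and its data need not satisfy the constraint. Our contribution is the observation that a single test function deals with both features, without passing through a minimum principle.

Section 2 fixes the setting, Section 3 proves the theorem, and Section 4 collects consequences that the proof does not use.

## 2. INVERSE PROBLEM FORMULATION

We adopt the hypotheses of [1]. Let $A$ be a nonempty, closed, bounded, convex subset of a real Banach space $B$. Let $V$ and $Q$ be real Hilbert spaces, and let $f\in V^*$ and $g\in Q^*$. Let $a:B\times V\times V\to\mathbb R$ be trilinear and symmetric in its last two arguments, and let $b:V\times Q\to\mathbb R$ be bilinear. For some positive constants $\alpha,\beta,\gamma,\tau$ and all $u,v\in V$ and $q\in Q$, we require

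$$|a(\ell,u,v)|\le\beta\|\ell\|_B\|u\|_V\|v\|_V\quad\text{for } \ell\in B, \tag{2.1a}$$

$$|b(v,q)|\le\gamma\|v\|_V\|q\|_Q, \tag{2.1b}$$

$$a(\ell,v,v)\ge\alpha\|v\|_V^2\quad\text{for } \ell\in A, \tag{2.1c}$$

$$\sup_{0\ne w\in V}\frac{b(w,q)}{\|w\|_V}\ge\tau\|q\|_Q. \tag{2.1d}$$

For $\ell\in A$, the direct problem asks for $(u,p)=(u(\ell),p(\ell))\in V\times Q$ with

$$a(\ell,u,v)+b(v,p)=f(v)\quad\text{for every }v\in V, \tag{2.2a}$$

$$b(u,q)=g(q)\quad\text{for every }q\in Q. \tag{2.2b}$$

Given arbitrary data $(\bar z,\hat z)\in V\times Q$, the parameter is sought by minimizing the MOLS functional

$$J_M(\ell):=\tfrac12\,a(\ell,u(\ell)-\bar z,u(\ell)-\bar z)+b(u(\ell)-\bar z,p(\ell)-\hat z). \tag{2.3}$$

We write $N:=\{v\in V: b(v,q)=0\text{ for all }q\in Q\}$.

The next lemma is the symmetric case of Brezzi's theorem [3]. It serves only to make (2.3) well defined, and we include the standard proof for completeness.

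**Lemma 2.1.** *Under (2.1), problem (2.2) has exactly one solution for each $\ell\in A$.*

*Proof.* Define $R:Q\to V$ by $\langle Rq,v\rangle_V=b(v,q)$. Then $\tau\|q\|_Q\le\|Rq\|_V\le\gamma\|q\|_Q$, so $R$ is injective and has the closed range $N^\perp$.

The Riesz theorem in $Q$, with inner product $\langle R\,\cdot,R\,\cdot\rangle_V$, gives $r\in Q$ with $b(Rr,\cdot)=g$. Thus (2.2b) means that $u\in Rr+N$. By the Riesz theorem in $N$, with inner product $a(\ell,\cdot,\cdot)$, there is exactly one such $u$ for which $f-a(\ell,u,\cdot)$ vanishes on $N$, as (2.2a) requires. This functional is represented by an element of $N^\perp$, and so it equals $b(\cdot,p)$ for exactly one $p\in Q$. □

## 3. CONVEXITY OF THE MODIFIED OUTPUT LEAST-SQUARES FUNCTIONAL

The following is [1, Theorem 3.2].

**Theorem 3.1.** *In the setting of Section 2, the functional $J_M$ is convex on $A$ for all data $(\bar z,\hat z)\in V\times Q$.*

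*Proof.* Fix $m\in A$, and put $y:=u(m)$ and $e:=y-\bar z$. Let $\ell\in A$ and $(u,p):=(u(\ell),p(\ell))$. Both $u$ and $y$ satisfy (2.2b), so $b(u-\bar z,\cdot)=b(e,\cdot)$. Factoring a difference of squares, and then using (2.2a) with $v=e$, we get

$$
\begin{aligned}
J_M(\ell)-\tfrac12a(\ell,u-y,u-y)&=\tfrac12a(\ell,2u-y-\bar z,e)+b(e,p-\hat z)\\
&=f(e)-b(e,\hat z)-\tfrac12a(\ell,y+\bar z,e)=:\phi_m(\ell).
\end{aligned}\tag{3.1}
$$

The function $\phi_m$ is affine, since $y$ and $e$ do not depend on $\ell$. The term $a(\ell,u-y,u-y)$ is nonnegative and vanishes for $\ell=m$. Hence $\phi_m\le J_M$ on $A$, with equality at $m$.

Given $\ell_0,\ell_1\in A$ and $t\in[0,1]$, take $m=(1-t)\ell_0+t\ell_1$. Then

$$J_M(m)=\phi_m(m)=(1-t)\phi_m(\ell_0)+t\phi_m(\ell_1)\le(1-t)J_M(\ell_0)+tJ_M(\ell_1).\qquad\square$$

**Remark 3.1.** No norm occurs in this proof, and $u-y\in N$. The theorem therefore holds for a convex set $A$ and arbitrary real vector spaces $B,V,Q$, with the same linearity and symmetry assumptions, if (2.1) is replaced by two conditions for each $\ell\in A$: problem (2.2) has a solution, and $a(\ell,v,v)\ge0$ for $v\in N$. If solutions are not unique, any choice of them may be used in (2.3).

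**Remark 3.2.** The second-derivative calculation in [1] is stated at interior points of $A$. Such points need not exist. If $A$ lies in a Hilbert space compactly embedded in an infinite-dimensional $B$, then $A$ is covered by countably many compact sets and has empty interior by Baire's theorem. That calculation then requires the further step of enlarging $A$, as in Section 4.2. The proof above works on $A$ directly.

**Remark 3.3.** The link with the classical compliance argument is as follows. With the potential energy $E(\ell,v):=\frac12a(\ell,v,v)-f(v)$, we have

$$\phi_m(\ell)=E(\ell,\bar z)-E(\ell,u(m))+b(\bar z,\hat z)-g(\hat z).$$

To transplant that argument, one would first rewrite $J_M$ in terms of $E$ and then prove that $u(\ell)$ minimizes $E(\ell,\cdot)$ subject to (2.2b). Identity (3.1) takes the place of both steps.

## 4. CONSEQUENCES OF THE IDENTITY

The hypotheses of Section 2 remain in force throughout this section.

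### 4.1. A quantitative convexity inequality

Keeping the term discarded in the proof of Theorem 3.1 gives a sharper statement.

**Corollary 4.1.** *For $\ell_0,\ell_1\in A$, $t\in[0,1]$, and $m=(1-t)\ell_0+t\ell_1$, we have*

$$(1-t)J_M(\ell_0)+tJ_M(\ell_1)-J_M(m)\ge\frac\alpha2\,t(1-t)\,\|u(\ell_0)-u(\ell_1)\|_V^2. \tag{4.1}$$

*Proof.* Put $w_i:=u(\ell_i)-u(m)$. By (3.1), the left-hand side equals

$$\tfrac{1-t}2\,a(\ell_0,w_0,w_0)+\tfrac t2\,a(\ell_1,w_1,w_1).$$

Now apply (2.1c) and the identity

$$(1-t)\|w_0\|_V^2+t\|w_1\|_V^2=\|(1-t)w_0+tw_1\|_V^2+t(1-t)\|w_0-w_1\|_V^2.\qquad\square$$

### 4.2. Evaluation of the first-order and second-order derivatives

We next recover the formulas obtained in the course of the proof in [1]. Consider the open convex set

$$U:=\{\ell\in B:\operatorname{dist}(\ell,A)<\alpha/(2\beta)\}.$$

By (2.1a), condition (2.1c) holds on $U$ with the constant $\alpha/2$. Hence Lemma 2.1, definition (2.3), and identity (3.1) extend to $U$ without change.

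**Corollary 4.2.** *On $U$, the map $u$ is Fréchet differentiable and $J_M$ is twice Fréchet differentiable. For $m\in A$ and $d\in B$,*

$$DJ_M(m)(d)=-\tfrac12a(d,u(m)+\bar z,u(m)-\bar z), \tag{4.2}$$

$$D^2J_M(m)(d,d)=a(m,Du(m)d,Du(m)d)\ge\alpha\|Du(m)d\|_V^2. \tag{4.3}$$

*Proof.* Fix $m\in U$. The Riesz theorem defines a bounded linear map $S:B\to N$ by

$$a(m,Sd,v)=-a(d,u(m),v)\quad\text{for every }v\in N.$$

For small $d$, put $w:=u(m+d)-u(m)\in N$. Subtracting the two instances of (2.2a) and using the definition of $S$, we obtain, for every $v\in N$,

$$a(m+d,w,v)=-a(d,u(m),v),\qquad a(m,w-Sd,v)=-a(d,w,v).$$

Taking $v=w$ in the first equation gives $\|w\|_V=O(\|d\|_B)$. Taking $v=w-Sd$ in the second then gives $\|w-Sd\|_V=O(\|d\|_B^2)$. Thus $Du(m)=S$.

By (3.1),

$$J_M(m+d)-J_M(m)=-\tfrac12a(d,u(m)+\bar z,u(m)-\bar z)+\tfrac12a(m+d,w,w).$$

The last term is $O(\|d\|_B^2)$, which proves (4.2) on all of $U$. Equivalently,

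$$DJ_M(m)=\tfrac12a(\cdot,\bar z,\bar z)-\tfrac12a(\cdot,u(m),u(m))\quad\text{in }B^*.$$

By (2.1a) and the chain rule, this map is differentiable, and

$$D^2J_M(m)(d,d)=-a(d,u(m),Sd)=a(m,Sd,Sd).$$

For $m\in A$, the inequality in (4.3) follows from (2.1c). □

### 4.3. The regularized inverse problem

Finally, (3.1) yields the existence result [1, Theorem 3.3], together with uniqueness. The compact embedding assumed there is not needed.

**Corollary 4.3.** *Let $H$ be a Hilbert space continuously embedded in $B$, with $A\subset H$. For $\hat\ell\in H$ and $\kappa>0$, the functional*

$$J_M^\kappa(\ell):=J_M(\ell)+\kappa\|\ell-\hat\ell\|_H^2$$

*has exactly one minimizer in $A$.*

*Proof.* The set $A$ is closed and convex in $H$, hence weakly closed. On $A$ we have $J_M=\max_{m\in A}\phi_m$, and each $\phi_m$ is affine and continuous on $H$ by (2.1a). Therefore $J_M^\kappa$ is weakly lower semicontinuous on $A$.

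For any fixed $m\in A$, the bound $J_M^\kappa(\ell)\ge\phi_m(\ell)+\kappa\|\ell-\hat\ell\|_H^2$ shows that $J_M^\kappa$ is bounded below and that minimizing sequences are bounded in $H$. A weak subsequential limit of such a sequence is a minimizer. It is unique because $J_M$ is convex and the regularizer is strictly convex. □

## REFERENCES

[1] O. Babaniyi, B. Jadamba, A. A. Khan, M. Richards, M. Sama, C. Tammer, Three optimization formulations for an inverse problem in saddle point problems with applications to elasticity imaging of locating tumor in incompressible medium, J. Nonlinear Var. Anal. 4 (2020), 301–318.

[2] M. P. Bendsøe, O. Sigmund, Topology Optimization: Theory, Methods and Applications, Springer, Berlin, 2003.

[3] F. Brezzi, On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, RAIRO Anal. Numér. 8 (1974), 129–151.

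[4] S. Eberle, B. Harrach, Monotonicity-based regularization for shape reconstruction in linear elasticity, arXiv:2105.01941.

[5] M. S. Gockenbach, A. A. Khan, An abstract framework for elliptic inverse problems: Part 1. An output least-squares approach, Math. Mech. Solids 12 (2007), 259–276.

[6] M. Hinze, T. N. T. Quyen, Matrix coefficient identification in an elliptic equation with the convex energy functional method, arXiv:1510.05489.

[7] B. Jadamba, A. A. Khan, M. Richards, M. Sama, A convex inversion framework for identifying parameters in saddle point problems with applications to inverse incompressible elasticity, Inverse Problems 36 (2020), no. 7, doi:10.1088/1361-6420/ab8482.

[8] B. Jadamba, A. A. Khan, G. Rus, M. Sama, B. Winkler, A new convex inversion framework for parameter identification in saddle point problems with an application to the elasticity imaging inverse problem of predicting tumor location, SIAM J. Appl. Math. 74 (2014), 1486–1510.

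[9] I. Knowles, Parameter identification for elliptic problems, J. Comput. Appl. Math. 131 (2001), 175–194.
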